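# Approximating confidence bands for time series with one minimum cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band summarizes $n$ time series by the envelope of $k$ of them, chosen to make the envelope area small. Tatti showed that the smallest band containing a given seed can be approximated within a factor of $\sqrt n+1$. His proof enumerates all regularized bands, which trade area against size, and shows that they are nested and that each is the sparsest extension of its predecessor. We show that one regularized band is enough, and that its parameter can be written down in advance: it is $d/\sqrt n$, where $d$ is the $k$th smallest distance to the seed. The analysis consists of comparing this band with the seed and with the optimum. The guarantee improves to $\sqrt n$, and $O(n)$ minimum cuts are replaced by one. The same two comparisons also give a short proof of the $\sqrt n+1$ guarantee for Tatti's own algorithm.

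## 1 Introduction

A natural way to describe the typical behaviour of a collection of time series is to discard a few of them and draw the envelope of the rest. Korpela et al. [6] proposed keeping the $k$ series whose envelope has the least area, and proved that choosing them is NP-hard.

Tatti [12] studied the version in which a given seed series must be kept. His main result [12, Proposition 6] is that an algorithm called FindSum approximates the least area within a factor of $\sqrt n+1$. For $n$ series of length $m$, it runs in $O(n^3m^2)$ time. FindSum refines the $2\sqrt n$-approximation of Chlamtáč et al. [3] for the minimum $k$-union problem.

Both proofs follow a growing sequence of sets, each obtained from the previous one at the least cost per new member, until the size is close to $k$. In [12] these sets are the *regularized bands*, the minimizers of area minus $\alpha$ times size. Most of the work goes into understanding and computing how they change with $\alpha$.

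We will show that there is no need to vary $\alpha$. Let $d$ be the $k$th smallest distance to the seed. This number bounds the optimum from below, and it bounds the cost of adding a missing series from above. With $\alpha=d/\sqrt n$, the first fact handles a regularized band that is too large, and the second handles one that is too small. This gives a $\sqrt n$-approximation in $O(n^2m^2)$ time. The proof uses no nestedness, density ratios, submodular inequalities, tie-breaking or search over $\alpha$. Its only outside ingredient is a minimum cut algorithm.

Section 2 sets up the problems. Section 3 bounds and computes a single regularized band, and Section 4 proves the main result. Section 5, which the main result does not need, recovers the guarantee and running time of FindSum itself. Earlier work is discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries and problem definitions

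Let $T$ be a collection of $n$ time series $t\colon\{1,\dots,m\}\to\mathbb R$, with repetitions allowed, and let $x\in T$ be the *seed*. A *band* is a subset $U\subseteq T$ that contains $x$. Its *area* is

$$
s_1(U)=\sum_{i=1}^m\Bigl(\max_{t\in U}t(i)-\min_{t\in U}t(i)\Bigr).
$$

The area is nonnegative and monotone under inclusion. We use two problems from [12].

**Problem 1 (SumBand).** Given $T$, $x$ and an integer $1\le k\le n$, find a band of size $k$ with the least area.

**Problem 2 (RegBand).** Given $T$, $x$ and $\alpha\ge0$, find a band $U$, of any size, that minimizes

$$
s_{\mathrm{reg}}(U;\alpha)=s_1(U)-\alpha|U|.
$$

We call any solution of RegBand a *regularized band* for $\alpha$.

Throughout, $r$ is the optimal area in SumBand. We write $d$ for the $k$th smallest of the $n$ distances $\|t-x\|_1=\sum_i|t(i)-x(i)|$, counted with multiplicity and including $t=x$.

**Lemma 1.** *We have $d\le r$. Moreover, if a band has fewer than $k$ members, then adding the non-member closest to $x$ increases its area by at most $d$.*

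*Proof.* An optimal band has $k$ members, so one of them, say $t$, is at distance at least $d$ from $x$. Hence $r\ge s_1(\{x,t\})=\|t-x\|_1\ge d$.

A band with fewer than $k$ members misses one of the $k$ closest series, so its closest non-member $t$ has $\|t-x\|_1\le d$. At each $i$ the envelope already contains $x(i)$, so adding $t$ widens it by at most $|t(i)-x(i)|$. ∎

## 3 Regularized bands

We need two inequalities for a regularized band, and a way to compute one.

### 3.1 Two comparisons

**Proposition 1.** *Every regularized band $B$ for $\alpha$ satisfies*

$$
s_1(B)\le\alpha(n-1), \tag{1}
$$

$$
s_1(B)+\alpha(k-|B|)\le r. \tag{2}
$$

*Proof.* The score $s_1(B)-\alpha|B|$ is at most the score $-\alpha$ of $\{x\}$. Since $|B|\le n$, this gives (1). It is also at most the score $r-\alpha k$ of an optimal band of size $k$, which is (2). ∎

### 3.2 Computing a regularized band

RegBand is a selection problem in the sense of Rhys [10], Balinski [1] and Picard [9]: each series earns $\alpha$, and the series share the cost of the area they use. We spell out the standard reduction to a minimum cut.

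**Proposition 2.** *RegBand can be solved with one minimum cut, in $O(n^2m^2)$ time.*

*Proof.* For each $i$, call the intervals between consecutive distinct values of $\{t(i)\mid t\in T\}$ the *gaps* at $i$. A series $t$ *needs* a gap at $i$ if the gap lies between $x(i)$ and $t(i)$. A band needs the gaps that its members need, and its area is their total length.

Build a directed graph whose nodes are the series, the gaps and a sink $\eta$. The source is $x$. The edges are as follows.

- From $x$ to every other series there is an edge of weight $\alpha$.
- From every gap to $\eta$ there is an edge whose weight is the length of the gap.
- Whenever $t(i)\ne x(i)$, an edge of infinite weight leads from $t$ to the gap at $i$ that adjoins $t(i)$ on the side of $x(i)$.
- From every gap at $i$ that does not touch $x(i)$, an edge of infinite weight leads to the next gap towards $x(i)$.

The gaps reachable from $t$ along infinite edges are exactly those that $t$ needs.

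Fix a band $U$, and consider the cuts whose source side $X$ satisfies $X\cap T=U$. If such a cut is finite, then $X$ contains every gap that $U$ needs, so its weight is at least

$$
\alpha(n-|U|)+s_1(U)=\alpha n+s_{\mathrm{reg}}(U;\alpha).
$$

Equality holds when $X$ consists of $U$ and exactly these gaps. Hence the sets $X\cap T$ given by minimum cuts are precisely the regularized bands.

The graph is built by sorting, and it has $O(nm)$ nodes and edges. In a graph with $O(N)$ nodes and edges, a maximum flow and a minimum cut can be found in $O(N^2)$ time [8]. ∎

## 4 Discovering confidence bands with one cut

Our algorithm computes one regularized band and then corrects its size.

> **Algorithm 1:** OneCut$(T,k,x)$
>
> 1. $d\leftarrow$ the $k$th smallest distance to $x$.
> 2. $B\leftarrow$ any regularized band for $\alpha=d/\sqrt n$.
> 3. If $|B|\ge k$, return any $k$ members of $B$ that include $x$.
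> 4. Otherwise, return $B$ together with the $k-|B|$ non-members closest to $x$.

The following is our main result.

**Proposition 3.** *OneCut is a $\sqrt n$-approximation algorithm for SumBand, and it runs in $O(n^2m^2)$ time.*

*Proof.* Let $U$ be the output. If $|B|\ge k$, then (1) and $d\le r$ give

$$
s_1(U)\le s_1(B)\le\alpha n=\sqrt n\,d\le\sqrt n\,r.
$$

If $|B|<k$, then Lemma 1, the identity $d=\sqrt n\,\alpha$ and (2) give

$$
s_1(U)\le s_1(B)+d\,(k-|B|)\le\sqrt n\,\bigl(s_1(B)+\alpha(k-|B|)\bigr)\le\sqrt n\,r.
$$

The running time is dominated by the cut of Proposition 2. ∎

There is some freedom in the choice of $\alpha$. Suppose that we take $\alpha=d/\rho$ with $\rho\ge1$. The second case then always gives the ratio $\rho$, and by (1) so does the first if $\rho^2\ge n-1$. In particular, irrational weights can be avoided by taking a rational $\rho\ge1$ between $\sqrt{n-1}$ and $\sqrt n$.

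We may also use (2) in the first case, which gives $s_1(B)\le r+(n-k)\,r/\rho$. For $\rho=\sqrt{n-k}+1$ this is at most $\rho r$. With this choice the guarantee is $\sqrt{n-k}+1$, which depends only on the number of discarded series.

## 5 Discovering confidence bands with FindSum

The result in [12] is stated for a particular algorithm. We now derive that statement too from Proposition 1. FindSum is defined through the chain of all regularized bands, so we first construct the chain.

### 5.1 The chain of regularized bands

Among the minimum cuts of a graph, one has a source side containing all the others. It consists of the nodes that cannot reach the sink in the residual graph of a maximum flow. By the proof of Proposition 2, there is therefore a regularized band $B(\alpha)$ that contains every regularized band for $\alpha$, and one cut computes it. This is the band selected by the tie-breaking rule of [12].

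Note that $B(\alpha)=T$ for $\alpha>s_1(T)$. Also, $B(0)$ consists of the copies of $x$, and it equals $B(\alpha)$ for all sufficiently small $\alpha>0$.

The next lemma is known [7, 12]. We include a proof, using the search of Eisner and Severance [5].

**Lemma 2.** *If $\alpha\le\beta$, then $B(\alpha)\subseteq B(\beta)$. All the bands $B(\alpha)$ can be listed with $O(n)$ minimum cuts.*

*Proof.* Let $U=B(\alpha)$ and $V=B(\beta)$. A gap that is not needed by $V$ is not needed by $U\cap V$. Together with the optimality of $U$, this gives

$$
s_1(U\cup V)-s_1(V)\le s_1(U)-s_1(U\cap V)\le\alpha|U\setminus V|\le\beta|U\setminus V|.
$$

Thus $U\cup V$ is a regularized band for $\beta$, and so $U\subseteq V$.

Now suppose that $U\ne V$. The two bands have equal scores at

$$
\gamma=\frac{s_1(V)-s_1(U)}{|V|-|U|},
$$

and their optimality gives $\alpha\le\gamma\le\beta$. Hence $W=B(\gamma)$ lies between $U$ and $V$. Moreover $W\ne U$, because the larger band $V$ ties with $U$.

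If $W=V$, then no band of the chain lies strictly between $U$ and $V$. Indeed, for $\lambda\ge\gamma$ we have $B(\lambda)\supseteq V$. For $\lambda<\gamma$, the band $U$, being optimal at $\gamma$, scores strictly better than every larger band. If $W\ne V$, we have found a new band, and we recurse on $(U,W)$ and $(W,V)$.

We start from $B(0)$ and $T$. Each cut finds a new band or certifies a consecutive pair, and the chain has at most $n$ members. ∎

The search in [12] queries $\gamma-\Delta/n^2$ instead, where $\Delta$ is the least nonzero difference between two series at a time point, and stops if the answer is $U$. This shift can skip a band. For $x=(0,0)$, $t_1=(1,0)$ and $t_2=(0,1.1)$, the first query is $1.05-1/9<1$. It returns $\{x\}$, and $B(1)=\{x,t_1\}$ is missed. Querying $\gamma$ itself avoids the problem.

### 5.2 The approximation guarantee

Let $\{x\}=B_0\subsetneq B_1\subsetneq\dots\subsetneq B_\ell=T$ be the chain formed by $\{x\}$ and the bands $B(\alpha)$. FindSum starts from the last $B_j$ of size at most $k$. It adds $q=k-|B_j|$ series one at a time, always choosing a candidate that increases the area least. The candidates come from $B_{j+1}$ if $q\ge\sqrt n$, and from all of $T$ otherwise.

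**Proposition 4 (Tatti [12]).** *FindSum is a $(\sqrt n+1)$-approximation algorithm for SumBand, and it runs in $O(n^3m^2)$ time.*

*Proof.* Let $U$ be the output. Suppose first that $q<\sqrt n$. We have $s_1(B_j)\le r$, trivially if $j=0$ and by (2) otherwise. By Lemma 1, each greedy step costs at most $d\le r$. Thus $s_1(U)\le(1+\sqrt n)\,r$.

Suppose next that $q\ge\sqrt n$, and take any $\alpha>r/\sqrt n$. By (2),

$$
k-|B(\alpha)|\le r/\alpha<\sqrt n\le k-|B_j|.
$$

So $B(\alpha)$ comes after $B_j$ in the chain, and $U\subseteq B_{j+1}\subseteq B(\alpha)$. Now (1) gives $s_1(U)\le\alpha n$. Letting $\alpha$ decrease to $r/\sqrt n$ yields $s_1(U)\le\sqrt n\,r$.

The greedy steps take $O(n^2m)$ time in total, so the running time is dominated by the $O(n)$ cuts of Lemma 2. ∎

## 6 Related work

The closest work is that of Tatti [12], from which we take the seeded problem, its regularized version, and the view of a series as the set of gaps between it and the seed. That paper also solves RegBand by a minimum cut, on a different graph whose weights contain counting terms that cancel in the cost of the cut. Its guarantee rests on the nestedness of the bands, on bounds for the slopes between consecutive bands, and on the sparsest-extension property [12, Proposition 2, Lemma 1 and Proposition 5]. Our Proposition 3 uses none of these, and our Proposition 4 uses only the first. The hardness results of [12], and its results on the maximum width of a band, are independent of this guarantee, and we do not revisit them.

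Chlamtáč et al. [3, Theorem 3.1] approximate the minimum $k$-union of $N$ sets within $2\sqrt N$. They repeatedly extract a least expanding subfamily and finish with the smallest remaining sets. Our last step and Lemma 1 come from their second phase. Minimum $k$-union, with element weights allowed, is the case of SumBand in which the series are weighted indicator vectors and the zero series is added as the seed. Taking $\rho=\sqrt{n-1}$ in Section 4 therefore gives a $\sqrt N$-approximation for it with one cut. For the unweighted problem, Chlamtáč et al. [4] obtain the asymptotically better ratio $O(N^{1/4+\varepsilon})$ by a much longer argument.

Replacing a size constraint by a linear reward is Lagrangian relaxation, and (2) is its usual weak duality bound. Nagano et al. [7] use the whole chain of minimizers to solve size-constrained submodular minimization exactly for some sizes. Svitkina and Fleischer [11] combine linear rewards with sampling and a search for the optimal value, and obtain a bicriteria approximation.

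The argument nearest to ours is due to Blais et al. [2, Theorem 4.1]. They fix one multiplier from a given target value, minimize once, and split into cases by the size of the minimizer. The outcome is a test that relaxes both the size and the value. What we add is to take the multiplier from $d$. No target value is then required, and the slack in (2) pays for restoring the exact size. We are not aware of an earlier use of this choice.

## 7 Concluding remarks

We have shown that the square-root guarantee for confidence bands follows from comparing one regularized band, with an explicit parameter, against the seed and against the optimum. The resulting algorithm has ratio $\sqrt n$ and needs a single minimum cut.

These are worst-case statements, and we have not compared OneCut with FindSum on data. The full chain remains useful when bands are wanted for many values of $k$, but the approximation guarantee does not require it.

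## References

1. Balinski, M.L.: On a selection problem. Management Science 17(3), 230–231 (1970)
2. Blais, E., Canonne, C.L., Eden, T., Levi, A., Ron, D.: Tolerant junta testing and the connection to submodular optimization and function isomorphism. In: SODA (2018). arXiv:1607.03938
3. Chlamtáč, E., Dinitz, M., Konrad, C., Kortsarz, G., Rabanca, G.: The densest $k$-subhypergraph problem. SIAM Journal on Discrete Mathematics 32(2), 1458–1477 (2018). arXiv:1605.04284
4. Chlamtáč, E., Dinitz, M., Makarychev, Y.: Minimizing the union: tight approximations for small set bipartite vertex expansion. In: SODA (2017). arXiv:1611.07866
5. Eisner, M.J., Severance, D.G.: Mathematical techniques for efficient record segmentation in large shared databases. Journal of the ACM 23(4), 619–635 (1976)
6. Korpela, J., Puolamäki, K., Gionis, A.: Confidence bands for time series data. Data Mining and Knowledge Discovery 28, 1530–1553 (2014)
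7. Nagano, K., Kawahara, Y., Aihara, K.: Size-constrained submodular minimization through minimum norm base. In: ICML, pp. 977–984 (2011)
8. Orlin, J.B.: Max flows in $O(nm)$ time, or better. In: STOC, pp. 765–774 (2013)
9. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Management Science 22(11), 1268–1272 (1976)
10. Rhys, J.M.W.: A selection problem of shared fixed costs and network flows. Management Science 17(3), 200–207 (1970)
11. Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM Journal on Computing 40(6), 1715–1737 (2011). arXiv:0805.1071
12. Tatti, N.: Approximation algorithms for confidence bands for time series. In: ECML PKDD (2021). arXiv:2112.06225
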